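# Matrix Completion with Prior Information from Local Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior $\Phi$ can be brought into matrix completion by minimizing $\|X\|_*-\lambda\langle\Phi,X\rangle$. We ask how many samples this saves when an entry is observed only if its row and column correspond to nearby sites. Consider a randomly oriented $n\times n$ matrix of fixed rank and an admissible prior of error $\alpha_1$. The sample complexity is of order $\alpha_1n^{3/2}$ for sites on a line and $\alpha_1^2\,n\log^{3/2}n$ for sites in the plane, whenever these quantities are much larger than $n\log n$. On the line we find the exact limiting probability of recovery: it is the probability that a matrix Brownian bridge stays in an explicit convex set. For a rank-one matrix with equally accurate row and column priors, the best tradeoff parameter is larger than one. For positive semidefinite matrices of rank at least two, a prior at any fixed small angle raises the sample complexity from order $n$ to order $n^{3/2}$.

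## I. Introduction

A low-rank matrix $X^\star\in\mathbb R^{n\times n}$ can often be recovered from its entries on a small set $\Omega$ by minimizing the nuclear norm [1]. To exploit an earlier estimate $\Phi$ of its singular vectors, Zhang, Cui and Liu [2] proposed the program

$$
\min_X\ \|X\|_*-\lambda\langle\Phi,X\rangle\qquad\text{s.t.}\quad X_{ij}=X^\star_{ij},\ \ (i,j)\in\Omega. \tag{1}
$$

They proved that, with a reliable prior, $O(rn\log n)$ random entries suffice for an incoherent matrix of rank $r$. The same bound has since been proved with no prior [3], [4]. The logarithmic gain in [2] is therefore a gain over an earlier analysis of the case $\lambda=0$.

One application that motivates [2], however, is a sensor network whose previous state serves as the prior. Samples in such a network are not uniformly random, because only sensors within radio range can be compared. This suggests the following question.

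*If only nearby pairs are observed, what range does (1) need, and how does the range depend on the prior?*

We index rows and columns by the sites of $\Lambda=\{1,\dots,L\}^d$, where $d\in\{1,2\}$ and $n=L^d$, and observe

$$
\Omega_b=\{(i,j):\|i-j\|_\infty\le b\},\qquad |\Omega_b|\asymp nb^d .
$$

We answer the question for matrices of fixed rank with random singular vectors. Table I summarizes the answer.

**Table I.** Sample complexity of (1) at fixed rank. Here $\alpha_1$ is the prior error defined in [2]. In the last row, $\lambda=1$ and all principal angles equal a small $\theta$. The last three entries of the third column apply when they are $\gg n\log n$.

| Samples and target | No prior | With a prior | Reference |
|---|---|---|---|
| Uniform, incoherent | $O(n\log n)$ | $O(n\log n)$ | [2]–[4] |
| Line, general | $\Theta(n^{3/2})$ | $\Theta(\alpha_1n^{3/2})$ | Theorem 1 |
| Plane, general | $\Theta(n\log^{3/2}n)$ | $\Theta(\alpha_1^2n\log^{3/2}n)$ | Theorem 2 |
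| Line, semidefinite, $r\ge2$ | $\Theta(n)$ | $\Theta(\theta n^{3/2})$ | Corollary 2 |

These rates come from a conservation law. The error of the prior leaves an $r\times r$ imbalance at each site, and a dual certificate must transport the imbalances along observed pairs until they cancel. A short range limits how much can cross each cut.

### A. Related Works

The guarantees in [2], and those for weighted nuclear norms [5]–[7], concern random samples spread over the whole matrix. The guarantees of [8] allow a fixed pattern but require a spectral gap, which $\Omega_b$ lacks when $b=o(L)$. To our knowledge, the thresholds below are new even for $\lambda=0$.

Our thresholds are properties of the convex program. A band with $b\ge r$ already determines a generic rank-$r$ matrix, by gluing overlapping blocks as in [9]. That the nuclear norm can fail on identifiable patterns is well known; see [10].

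Cut conditions for contractions with prescribed support go back to Lance [11] and Hopenwasser [12]. Our conservation law is analogous to Kitaev's flow of a banded unitary matrix [13]. Our construction uses the central norm-preserving completion of Davis, Kahan and Weinberger [14]. The exponent $3/4$ in the plane is that of the Leighton–Shor matching theorem [15]. We use the form given by Ding and Wirth [16], who credit Talagrand [17].

### B. Organization

Section II defines the model. Section III states the thresholds, and Section IV evaluates them for subspace priors. Section V concludes. The proofs are in the Appendices.

## II. Preliminaries

We say that (1) *succeeds* if $X^\star$ is its unique minimizer. Success is preserved when $b$ increases. The spectral norm is $\|\cdot\|$, and $X_Q$ consists of the rows of $X$ indexed by $Q$. "With high probability" means with probability tending to one.

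### A. The Model

Let $X^\star=U\Sigma V^T$, where $U,V\in\mathbb R^{n\times r}$ have orthonormal columns and $\Sigma\succ0$. Let $\mathcal T$ be the space of matrices $UZ_1^T+Z_2V^T$. For a prior of bounded rank we can write

$$
UV^T-\lambda\Phi=FEH^T,\qquad F=[U\ \ U'],\quad H=[V\ \ V'],\quad E=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix}.
$$

Here $F,H\in\mathbb R^{n\times k}$ have orthonormal columns and $E_{11}$ is $r\times r$. All $k\times k$ matrices are partitioned in this way. The quality parameters of [2] are

$$
\alpha_1^2=\|E_{11}\|_F^2+\|E_{12}\|_F^2+\|E_{21}\|_F^2,\qquad \alpha_2=\|E_{22}\|.
$$

We fix $r$ and $k$. The matrix $E$ is deterministic and may depend on $n$.

- In the **general model**, $F$ and $H$ are independent and uniformly distributed.
- In the **symmetric model**, $F=H$ is uniformly distributed and $E=E^T$.

Equivalently, a given target and its prior are rotated together at random.

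### B. Definitions

**Definition 1 (Admissibility).** A matrix $E$ is *admissible* if

$$
\left\|\begin{bmatrix}E_{11}\\E_{21}\end{bmatrix}\right\|<1,\qquad \big\|[E_{11}\ \ E_{12}]\big\|<1,\qquad \big\|E_{22}+E_{21}(I-E_{11}^TE_{11})^{-1}E_{11}^TE_{12}\big\|<1 .
$$

Both theorems assume the following.

**Assumption A.** Either $E$ converges to an admissible matrix $\bar E$, or $\lambda=0$. In the latter case we take $k=r$ and $E=\bar E=I$.

The limit $\bar E=0$ is admissible, so priors with vanishing error are included.

**Definition 2 (Imbalance).** Let $f,h\sim N(0,I_k)$ be independent in the general model and equal in the symmetric model. Put

$$
D=(ff^TE-Ehh^T)_{11},\qquad \sigma^2=\mathbb E\|D\|_F^2 .
$$

The matrix $D$ has mean zero. For a projection $P$ we have $\mathbb E[(ff^T-I)P(ff^T-I)]=(\operatorname{tr}P)I+P$. In the general model this gives

$$
\sigma^2=r\alpha_1^2+(r+2)\|E_{11}\|_F^2\asymp\alpha_1^2. \tag{2}
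$$

**Definition 3.** For real matrices $M,K$ of the same size, let

$$
\mathcal N(M,K)=\max_{t\in\mathbb R}\|M\cos t+\mathrm iK\sin t\|.
$$

This is a norm on pairs. It is even in $K$ and is at least $\max(\|M\|,\|K\|)$.

### C. Related Results

We use two classical facts.

- *Bernstein–Szegő inequality.* A real trigonometric polynomial $p$ of degree at most $b$ satisfies $p(0)^2+p'(0)^2/b^2\le\|p\|_\infty^2$.
- *Matrix Fejér–Riesz theorem.* A positive semidefinite matrix trigonometric polynomial of degree at most one equals $p(t)^*p(t)$ for some $p(t)=p_0+p_1e^{\mathrm it}$.

For an array $z$ of scalars or matrices indexed by $\{1,\dots,N\}^2$, put

$$
\|z\|_\partial=\max_{\mathcal S\ne\emptyset}\frac{\|\sum_{c\in\mathcal S}z_c\|}{|\partial\mathcal S|},
$$

where $\partial\mathcal S$ is the edge boundary of $\mathcal S$ in $\mathbb Z^2$.

**Proposition 1** ([16, Theorem 1.6, Proposition 2.2 and Eq. (11)]). *An array $\gamma$ of independent standard normal variables satisfies $\mathbb E\|\gamma\|_\partial\asymp(\log N)^{3/4}$.*

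The result in [16] is stated for connected sets. The maximum is the same, because both the sum and the boundary are additive over components.

## III. Performance Guarantees

We begin with the line, where $\Omega_b$ is a band around the diagonal.

**Theorem 1.** *Let $d=1$ and let Assumption A hold, in either model. Suppose that $b/\log n\to\infty$ and that the covariance of $\sqrt n\,D/b$ converges to a limit $\mathcal C$. Let $\mathbb B$ be the $r\times r$ matrix Brownian bridge on $[0,1]$ with covariance $(\min(t,t')-tt')\,\mathcal C$. Then*

$$
\mathbb P\{(1)\text{ succeeds}\}\longrightarrow\mathbb P\big\{\mathcal N(\bar E_{11},\mathbb B(t))\le1\ \text{ for all }t\in[0,1]\big\}.
$$

**Remark 1 (The threshold).** Let $b\gg\log n$. If $b\gg\sigma\sqrt n$, then $\mathcal C=0$ and the limit is one. If $b\ll\sigma\sqrt n$, the success probability tends to zero. To see this, increase $b$ to $\lceil\varepsilon\sigma\sqrt n\rceil$ and apply the theorem along subsequences. Every limit is at most $\mathbb P\{\|\mathbb B(1/2)\|\le1\}=O(\varepsilon)$.

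In the plane a much shorter range is enough.

**Theorem 2.** *Let $d=2$ and let Assumption A hold, in either model. There are $c_0,C_0>0$, depending only on $r$, $k$ and $\bar E$, such that for $b\ge C_0\sqrt{\log n}$:*

1. *if $b\ge C_0\,\sigma\log^{3/4}n$, then (1) succeeds with high probability;*
2. *if $b\le c_0\,\sigma\log^{3/4}n$, then (1) fails with high probability.*

**Remark 2 (Reliable prior information).** By (2), the parameter $\alpha_1$, which enters the bound of [2] through a logarithm, multiplies the required range. In the plane, an error $\alpha_1=O(\log^{-1/4}n)$ lowers the sample complexity from $\Theta(n\log^{3/2}n)$ to $O(n\log n)$. On the line the saving can be polynomial in $n$.

**Remark 3 (Unreliable prior information).** Suppose that $E\to\bar E$ and that one of the first two norms in Definition 1 exceeds one for $\bar E$. Then (1) fails with high probability whenever $b=o(L)$; see Appendix A. An example is $\Phi=-UV^T$ with any fixed $\lambda>0$.

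## IV. Case Study: Subspace Priors

Let $\operatorname{Kol}(x)=\sum_{j\in\mathbb Z}(-1)^je^{-2j^2x^2}$ be Kolmogorov's distribution function. It is the probability that a standard Brownian bridge stays in $[-x,x]$. In this section $d=1$, and $\lambda$ and the angles are fixed.

**Corollary 1.** *In the general model let $r=1$ and $\Phi=\tilde u\tilde v^T$. Suppose the unit vectors $\tilde u,\tilde v$ make the angle $\theta\in(0,\pi/2)$ with $U,V$, respectively. If $0\le\lambda<2$ and $b/\sqrt n\to\kappa\in(0,\infty)$, then*

$$
\mathbb P\{(1)\text{ succeeds}\}\to\operatorname{Kol}(\kappa/\sigma),\qquad \sigma^2=4(1-\lambda\cos^2\theta)^2+2\lambda^2\cos^2\theta\sin^2\theta .
$$

**Remark 4 (Choice of $\lambda$).** Without a prior, $\sigma=2$. The minimum of $\sigma$ is attained at

$$
\lambda^\star=\frac2{1+\cos^2\theta},\qquad\text{where}\quad \sigma=\frac{2\sin\theta}{\sqrt{1+\cos^2\theta}} .
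$$

Thus every acute angle gives an improvement. Since $\lambda^\star>1$, the best objective is unbounded below until the constraints are imposed. The rule in [2], which minimizes $\alpha_1$, gives instead $1/(1+\sin^2\theta)<1$.

The symmetric example studied in [2] behaves in the opposite way.

**Corollary 2.** *In the symmetric model let $r\ge2$. Let $\Phi$ be the projection onto an $r$-dimensional subspace whose principal angles with the range of $U$ are $\theta_1,\dots,\theta_r\in[0,\pi/2)$, not all zero.*

1. *If $\lambda=0$, then (1) succeeds almost surely for every $b\ge r$.*
2. *If $0<\lambda<2$, then with high probability (1) fails for $b\ll\sqrt n$ and succeeds for $b\gg\sqrt n$.*
3. *If $0<\lambda<2$, $r=2$, $\theta_1=\theta_2=\theta$ and $b/\sqrt n\to\kappa\in(0,\infty)$, the success probability tends to*

$$
\operatorname{Kol}\left(\frac{\kappa}{\sin\theta}\sqrt{\frac{2-\lambda\cos^2\theta}{2\lambda}}\right).
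$$

For a semidefinite target with no prior, the row and column contributions cancel at every site. An inexact prior creates an antisymmetric imbalance, which must then be transported.

## V. Conclusion

Under local sampling, the range needed by (1) is proportional to the imbalance $\sigma$. A good prior reduces this imbalance for general matrices but creates it for semidefinite ones.

We have not treated growing rank, or singular vectors that depend on the sensor positions. We also do not know whether the third condition in Definition 1 is needed.

## Appendix A. Proof of Theorem 1

We first state five lemmas, which are proved in Appendix C. Put

$$
e=\begin{bmatrix}I_r\\0\end{bmatrix}\in\mathbb R^{k\times r},\qquad A=FEe,\qquad B=HE^Te .
$$

Call $Y$ a *candidate* if it is supported on $\Omega_b$ and satisfies $YV=A$ and $Y^TU=B$.

**Lemma 1.** *If $X^\star$ minimizes (1), some candidate satisfies $\|Y+\lambda\Phi\|\le1$. Conversely, (1) succeeds if some candidate satisfies $\|Y-FEH^T\|<1$ and no nonzero element of $\mathcal T$ vanishes on $\Omega_b$.*

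The imbalance of a set $Q\subset\Lambda$ is

$$
\Delta(Q)=U_Q^TA_Q-B_Q^TV_Q=(F_Q^TF_QE-EH_Q^TH_Q)_{11}.
$$

It is additive, and $\Delta(\Lambda)=0$. For a diagonal matrix $\varphi$, write $[\varphi,Y]=\varphi Y-Y\varphi$. Every candidate obeys the conservation law

$$
U^T[\varphi,Y]V=\sum_i\varphi_i\,\Delta(\{i\}). \tag{3}
$$

Given $N$, cut each axis of $\Lambda$ at the points $\lfloor jL/N\rfloor$. This produces $\nu=N^d$ *cells* $Q_c$, whose sides differ from $s=L/N$ by less than one. Two cells are *adjacent* if their indices are nearest neighbors. We abbreviate $F_{Q_c}$ to $F_c$, and similarly for other matrices.

**Lemma 2.** *The following hold with high probability, with constants depending only on $k$.*

*(a) For every box $Q$ with $|Q|\ge\log n$,*

$$
\Big\|\frac n{|Q|}F_Q^TF_Q-I\Big\|+\Big\|\frac n{|Q|}H_Q^TH_Q-I\Big\|\le C\sqrt{\frac{\log n}{|Q|}} .
$$

*(b) If $d=1$, then $n\|\Delta(Q)\|\le C\sigma\sqrt{\ell\log n}$ for all $\ell\ge\log n$ and all intervals with $|Q|\le\ell$.*

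*(c) If $d=2$ and the chosen cells satisfy $2\sqrt{\log n}\le s\le2\log n$, then $n\|(\Delta(Q_c))_c\|_\partial\asymp\sigma s\log^{3/4}n$.*

*Moreover, under the hypotheses of Theorem 1, the process $K_n(t)=\frac nb\Delta(\{1,\dots,\lfloor nt\rfloor\})$ converges in law to $\mathbb B$.*

**Lemma 3.** *Let $Y$ be a matrix or block matrix indexed by a box in $\mathbb Z^d$, with $Y_{ij}=0$ for $\|i-j\|_\infty>b$. Then*

$$
\|Y\|\le(1+2b/w)^{d/2}\max_Q\|Y_Q\|,
$$

*where $Q$ ranges over the cubes of side $w$, intersected with the box.*

**Lemma 4.** *Let $\bar E$ be admissible and let $\|\bar E_{11}\|<\tau<1$. There are $\rho<1$ and $M\in\mathbb R^{k\times k}$ with*

$$
Me=\bar Ee,\qquad e^TM=e^T\bar E,\qquad \|M-\bar E\|\le\rho,
$$

*and a Lipschitz map $K\mapsto\hat K$ from $\{K:\mathcal N(\bar E_{11},K)\le\tau\}$ to $\mathbb R^{k\times k}$ with*

$$
\hat 0=0,\qquad \hat K_{11}=K,\qquad \mathcal N(M,\hat K)\le\rho .
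$$

The last lemma reduces the construction of a certificate to a problem on the cells. Put $S_c=\nu F_c^TF_c$ and $T_c=\nu H_c^TH_c$. A *plan* is a matrix $\mathbf M=(M_{cc'})$ of $k\times k$ blocks, with $M_{cc'}=0$ unless $Q_c\times Q_{c'}\subset\Omega_b$. Its block row and column sums are denoted by $\mathsf R_c$ and $\mathsf C_c$. It is *balanced* if

$$
(\mathsf R_c-\mathsf C_c)_{11}=\nu\Delta(Q_c)=(S_cE-ET_c)_{11}\qquad\text{for all }c .
$$

**Lemma 5.** *Suppose that $Q_c\times Q_{c'}\subset\Omega_b$ for all equal or adjacent cells.*

*(a) Given $\bar E,M,\rho$ from Lemma 4, there is $\eta>0$ with the following property. If a balanced plan satisfies $\|\mathbf M\|\le\rho+\eta$, and if for all $c$*

$$
\|E-\bar E\|,\ \|S_c-I\|,\ \|T_c-I\|,\ \|\mathsf R_c-M\|,\ \|\mathsf C_c-M\|\le\eta,
$$

*then (1) succeeds.*

*(b) Let $\lambda=0$. Suppose a balanced plan has $\mathsf R_c=S_c$ and symmetric positive semidefinite blocks, which are positive definite for equal or adjacent cells. Then (1) succeeds.*

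We now work on the event of Lemma 2.

### 1) The norm of a certificate

In this step $d\in\{1,2\}$ and $1\le b=o(L)$. Suppose that $X^\star$ is a minimizer, and take $Y$ from Lemma 1. Put $w=\lceil\sqrt{bL}\rceil$, so that $b\ll w\ll L$.

Since $\lambda\Phi=F(ee^T-E)H^T$, Lemma 2(a) gives $\|Y_Q\|\le1+C\|F_Q\|=1+o(1)$ for cubes of side $w$. By Lemma 3,

$$
\|Y\|\le1+o(1). \tag{4}
$$

Let $Q^+$ be the $b$-neighborhood in $\Lambda$ of such a cube $Q\subset\Lambda$. Then $\|F_QEe\|=\|A_Q\|\le\|Y\|\,\|V_{Q^+}\|$. Lemma 2(a) now gives $\|Ee\|\le1+o(1)$, and transposition gives the same bound for $e^TE$. This proves Remark 3.

### 2) Upper bound on the success probability

Let $d=1$. We may assume $b\le n^{2/3}$. Indeed, along a subsequence where this fails we have $\mathcal C=0$, and it suffices to prove success for $b=\lfloor n^{2/3}\rfloor$.

Put $x=\operatorname{diag}(1,\dots,n)$. For complex unit vectors $y,z$, the function $\operatorname{Re}(y^*e^{\mathrm i\xi x}Ye^{-\mathrm i\xi x}z)$ is a trigonometric polynomial in $\xi$ of degree at most $b$, bounded by $\|Y\|$. The Bernstein–Szegő inequality gives

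$$
\mathcal N\big(Y,[x,Y]/b\big)\le\|Y\|. \tag{5}
$$

Let $Q=\{m+1,\dots,m+w\}\subset\Lambda$ and $\varphi_i=\min(\max(i-m,0),w)$. The matrix $[\varphi,Y]$ is supported on $Q^+\times Q^+$ and agrees with $[x,Y]$ on $Q\times Q$.

Its norm is at most $6b\|Y\|$. To see this, split $\Lambda$ into intervals of length $b$, so that $Y$ is block tridiagonal. On two consecutive intervals $\varphi$ is within $b$ of a constant, so each block of the commutator has norm at most $2b\|Y\|$.

By Lemma 2(a), the restrictions of $U$ and $V$ to $Q$ have norm $(1+o(1))\sqrt{w/n}$. Their restrictions to $Q^+\setminus Q$ have norm $O(\sqrt{b/n})$. Hence, uniformly in $m$,

$$
\frac nwU_Q^TY_{QQ}V_Q=\frac nwU_Q^TA_Q+O(\sqrt{b/w})=\bar E_{11}+o(1).
$$

Similarly, by (3) and summation by parts,

$$
\frac n{wb}U_Q^T[x,Y]_{QQ}V_Q=\frac n{wb}U^T[\varphi,Y]V+O(\sqrt{b/w})=-\frac1w\sum_{j=m}^{m+w-1}K_n(j/n)+o(1).
$$

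Since $\sigma\sqrt n/b$ is bounded, Lemma 2(b) shows that $K_n$ varies by $O(\sqrt{w\log n/n})=o(1)$ over this window. Compressing (5) and using (4), we find that success implies

$$
\max_t\mathcal N(\bar E_{11},K_n(t))\le1+o(1).
$$

As $K_n$ converges in law to $\mathbb B$, the upper limit of the success probability is at most the value in Theorem 1.

### 3) Lower bound for admissible $\bar E$

Fix $\|\bar E_{11}\|<\tau'<\tau<1$ and suppose that

$$
\max_t\mathcal N(\bar E_{11},K_n(t))<\tau'. \tag{6}
$$

Choose cells with $\sqrt{b\log n}\ll s\ll b$. Then $S_c,T_c=I+o(1)$. Put $q=\lfloor b/s\rfloor-2$, so that $Q_c\times Q_{c'}\subset\Omega_b$ whenever $|c-c'|\le q$.

Let $J_c=\Delta(Q_1\cup\dots\cup Q_c)$, so that $J_0=J_N=0$. Define $K_c=NJ_c/q$ for $1\le c\le N-q$, and $K_c=0$ for all other integers $c$. Since $N/q\sim n/b$, condition (6) gives $\mathcal N(\bar E_{11},K_c)\le\tau$ for large $n$. Lemma 2(b) gives

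$$
\|K_a-NJ_c/q\|\le\frac{C\sigma\sqrt{b\log n}}{sq}=o(1/q)\qquad(1\le c\le N,\ |a-c|\le q). \tag{7}
$$

This includes $a\notin[1,N-q]$, because $c$ is then within $2q$ of an endpoint. By (7), the residuals

$$
\Xi_c=NJ_c-\sum_{a=c-q+1}^cK_a
$$

are uniformly $o(1)$. Also $\Xi_0=\Xi_N=0$.

Take $M,\rho$ and $\hat K_c$ from Lemma 4. Define a plan with the following nonzero blocks:

$$
\begin{aligned}
&M_{c,c+q}=\tfrac12(M+\hat K_c),\quad M_{c+q,c}=\tfrac12(M-\hat K_c)&&(1\le c\le N-q),\\
&M_{c,c+1}=-M_{c+1,c}=\tfrac12e\,\Xi_c\,e^T&&(1\le c<N),\\
&M_{cc}=\tfrac12M&&(c\le q\text{ or }c>N-q).
\end{aligned}
$$

Its row and column sums are, respectively,

$$
M\pm\tfrac12\big(\hat K_c-\hat K_{c-q}+e(\Xi_c-\Xi_{c-1})e^T\big)=M+o(1).
$$

It is balanced because $K_c-K_{c-q}+\Xi_c-\Xi_{c-1}=N\Delta(Q_c)$.

To bound its norm, fix an integer $\omega$ and consider at most $\omega q$ consecutive block rows. By (7), the matrices $\hat K_c$ occurring in them differ from one another by $o(1)$. The plan has only five nonzero block diagonals, so blockwise errors of size $o(1)$ have norm $o(1)$. There are two cases.

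- If all these rows satisfy $q<c\le N-q$, they are within $o(1)$ of rows of a bi-infinite block Toeplitz matrix. Its blocks are $\frac12(M\pm\hat K)$ at offsets $\pm q$, where $\hat K$ is one of the $\hat K_c$. Its norm is $\mathcal N(M,\hat K)\le\rho$.
- Otherwise all the $\hat K_c$ that occur are $o(1)$. The rows are within $o(1)$ of rows of $P\otimes M$, with $P$ doubly stochastic. This matrix has norm $\|M\|\le\rho$.

Lemma 3 gives $\|\mathbf M\|\le(1+2/\omega)^{1/2}(\rho+o(1))$. Taking $\omega$ large, we conclude from Lemma 5(a) that (1) succeeds.

Letting $\tau'\uparrow1$ shows that the lower limit of the success probability is at least $\mathbb P\{\max_t\mathcal N(\bar E_{11},\mathbb B(t))<1\}$.

It remains to handle equality. Let $|\cdot|$ be the norm whose unit ball is $\{K:\mathcal N(\bar E_{11},K)\le1\}$. By convexity and $\|\bar E_{11}\|<1$, the inequality $|K|<1$ implies $\mathcal N(\bar E_{11},K)<1$. The variable $\max_t|\mathbb B(t)|$ is a norm of a centered Gaussian process. Its distribution function is positive and log-concave on $(0,\infty)$, and hence continuous at $1$. The two bounds therefore agree.

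### 4) Lower bound for $\lambda=0$

Now all imbalances are symmetric matrices, and $\mathcal N(I,K)=\max(1,\|K\|)$ for symmetric $K$. Replace (6) by $\max_t\|K_n(t)\|<\tau'<\tau<1$. With $K_c$ and $\Xi_c$ as above, set

$$
M_{c,c+q},\ M_{c+q,c}=\tfrac12(\tau I\pm K_c),\qquad M_{c,c+1},\ M_{c+1,c}=\tfrac{1-\tau}4I\pm\tfrac12\Xi_c .
$$

These blocks are positive definite, and the plan is balanced as before. Their sum along each row is at most $(\frac{1+\tau}2+o(1))I$. Hence the diagonal blocks that make $\mathsf R_c=S_c$ are positive definite too, and Lemma 5(b) gives success. Finally, let $\tau'\uparrow1$ and use $\mathbb P\{\max_t\|\mathbb B(t)\|=1\}=0$. ∎

## Appendix B. Proof of Theorem 2

Write $\delta=\|(\Delta(Q_c))_c\|_\partial$. Note that $\sigma$ is bounded.

**1) Failure.** Take $N=\lfloor L/b\rfloor$, so that $s\sim b$ and all cell sides are at least $b$. Suppose that $X^\star$ is a minimizer. The matrix $Y$ of Lemma 1 satisfies (4), and it couples only cells that are equal or touch at a side or corner.

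Apply (3) to the indicator of the union of a set $\mathcal S$ of cells:

$$
\sum_{c\in\mathcal S}\Delta(Q_c)=\sum_{c\in\mathcal S,\ c'\notin\mathcal S}\big(U_c^TY_{cc'}V_{c'}-U_{c'}^TY_{c'c}V_c\big).
$$

There are $O(|\partial\mathcal S|)$ nonzero terms, and each is $O(b^2/n)$ by Lemma 2(a). Thus $n\delta\le Cb^2$. Lemma 2(c) then forces $b>c_0\sigma\log^{3/4}n$ for a suitable $c_0$.

**2) Success.** By monotonicity we may assume $b\le\log n$. Take $N=\lceil3L/b\rceil$. Then $s\sim b/3$, and all pairs of sites in equal or adjacent cells are observed.

Let $\partial'\mathcal S$ be the set of boundary edges inside the grid of cells. We claim that

$$
|\partial\mathcal S|\le9|\partial'\mathcal S|\qquad\text{if }|\mathcal S|\le N^2/2 .
$$

At most $|\partial'\mathcal S|$ rows of the grid meet $\mathcal S$ without being contained in it. If some row is contained in $\mathcal S$, then every column meets $\mathcal S$, and at least $N/2$ columns are not contained in it. In that case $|\partial'\mathcal S|\ge N/2$, which bounds the number of full rows. So at most $2|\partial'\mathcal S|$ rows meet $\mathcal S$, and likewise for columns. Each contributes at most two edges leaving the grid. This proves the claim.

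Since $\Delta(\Lambda)=0$, passing to complements gives $\|\sum_{c\in\mathcal S}\Delta(Q_c)\|\le9\delta|\partial'\mathcal S|$ for every $\mathcal S$. Apply the max-flow min-cut theorem to each matrix entry. We obtain $r\times r$ matrices $j_{cc'}=-j_{c'c}$ on adjacent pairs with

$$
\sum_{c'}j_{cc'}=\Delta(Q_c),\qquad \nu\|j_{cc'}\|\le9r\nu\delta\le\frac{C\sigma\log^{3/4}n}b .
$$

The last inequality is Lemma 2(c). Together with Lemma 2(a), it shows that $\nu\|j_{cc'}\|$, $\|S_c-I\|$ and $\|T_c-I\|$ are all at most $C/C_0+o(1)$.

For admissible $\bar E$, take $M$ from Lemma 4. Put $M_{cc}=M$, and put $M_{cc'}=\frac\nu2e\,j_{cc'}e^T$ for adjacent cells. This plan is balanced, and it satisfies Lemma 5(a) when $C_0$ is large.

For $\lambda=0$, the imbalances are symmetric, so we may replace each $j_{cc'}$ by its symmetric part. Put $M_{cc'}=\frac18I+\frac\nu2j_{cc'}$ for adjacent cells, and choose $M_{cc}$ so that $\mathsf R_c=S_c$. For large $C_0$ all these blocks are positive definite, and Lemma 5(b) applies. ∎

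## Appendix C. Proofs of the Lemmas

### Proof of Lemma 1

The subgradients of the nuclear norm at $X^\star$ are the matrices $UV^T+W$ with $W\in\mathcal T^\perp$ and $\|W\|\le1$. Optimality means that one of them equals $\lambda\Phi+Y$ with $Y$ supported on $\Omega_b$. This gives the first assertion.

For the converse, $W=Y-FEH^T$ lies in $\mathcal T^\perp$. If $Z\ne0$ vanishes on $\Omega_b$, then $\langle Y,Z\rangle=0$. The subgradient inequality shows that replacing $X^\star$ by $X^\star+Z$ increases the objective by at least $(1-\|W\|)\|\mathcal P_{\mathcal T^\perp}Z\|_*>0$. ∎

### Proof of Lemma 2

Write $F=G(G^TG)^{-1/2}$, where $G$ has independent rows $f_i^T$ with $f_i\sim N(0,I_k)$. Represent $H$ in the same way by vectors $h_i$. Put

$$
\Gamma=\frac{G^TG}n,\qquad Z(Q)=\sum_{i\in Q}(f_if_i^T-I),\qquad Z_F(Q)=Z(Q)-\frac{|Q|}nZ(\Lambda),
$$

and define $Z_H$ similarly. Then

$$
nF_Q^TF_Q-|Q|I=\Gamma^{-1/2}Z_F(Q)\Gamma^{-1/2}. \tag{8}
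$$

There are at most $n^2$ boxes. By Bernstein's inequality and a union bound, with high probability every box satisfies

$$
\|Z(Q)\|+\|Z_F(Q)\|\le C\sqrt{\max(|Q|,\log n)\log n},
$$

and the same holds for $H$. In particular $\|\Gamma-I\|\le C\sqrt{\log n/n}$. This proves (a).

The matrix $D$ is a linear function of $(ff^T-I,hh^T-I)$, or of $ff^T-I$ alone in the symmetric model. This linear map has norm at most $\sigma$, because $ff^T$ has covariance twice the identity on symmetric matrices. Applying the map to (8) proves (b). It also gives

$$
n\Delta(Q)=\sum_{i\in Q}D_i-\frac{|Q|}n\sum_{i\in\Lambda}D_i+O\Big(\sigma\sqrt{\tfrac{\log n}n}\,\big(\|Z_F(Q)\|+\|Z_H(Q)\|\big)\Big), \tag{9}
$$

where the $D_i$ are independent copies of $D$.

Under the hypotheses of Theorem 1, the error in (9) is $O(\sigma\log n)=o(b)$ on intervals. The linear maps above, multiplied by $\sqrt n/b$, form a bounded sequence. Along each convergent subsequence, Donsker's theorem gives $K_n\to\mathbb B$ in law. Hence the whole sequence converges.

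For (c), let $Q$ be the union of the cells in $\mathcal S$. Summing over cells gives $\|Z_F(Q)\|+\|Z_H(Q)\|\le C|Q|$. Since $|\partial\mathcal S|\ge\sqrt{|\mathcal S|}$, we have $|Q|/|\partial\mathcal S|\le Cs\sqrt n$. The last two terms of (9) are therefore $O(\sigma s\sqrt{\log n}\,|\partial\mathcal S|)$, which is negligible. It remains to estimate the array of cell sums of the $D_i$.

Each entry of $D$ is a centered Gaussian quadratic form. It can be written as $\sum_{j\le2k}\mu_j(g_j^2-1)$ with independent standard normal $g_j$. Here $\mu=\max_j|\mu_j|$ is at most $\sigma$, and $\mu\asymp\sigma$ for at least one entry. The corresponding array is $\sum_j\mu_j\chi^{(j)}$. The arrays $\chi^{(j)}$ are independent, and their entries are independent centered chi-square variables with $|Q_c|$ degrees of freedom.

Let $\chi,\chi'$ be two independent arrays of this kind. Then $\mathbb E\|\chi\|_\partial\asymp\mathbb E\|\chi-\chi'\|_\partial$. Moreover, $\chi-\chi'$ has the law of $(2\|x_c\|\gamma_c)_c$, where the $x_c\sim N(0,I_{|Q_c|})$ and $\gamma_c\sim N(0,1)$ are independent.

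Both $\min_c\mathbb E\|x_c\|$ and $\mathbb E\max_c\|x_c\|$ are of order $s$. Jensen's inequality, the contraction principle and Proposition 1 give $\mathbb E\|\chi\|_\partial\asymp s\log^{3/4}n$. By the triangle inequality and Jensen's inequality again,

$$
\mathbb E\Big\|\sum_j\mu_j\chi^{(j)}\Big\|_\partial\asymp\mu s\log^{3/4}n .
$$

Finally, $\|\cdot\|_\partial$ is bounded by the Euclidean norm. The Gaussian Poincaré inequality therefore bounds the variance of this random norm by $C\mu^2\,\mathbb E\max_c\|x_c\|^2\le C\mu^2s^2$. Chebyshev's inequality completes the proof. ∎

### Proof of Lemma 3

This is a standard averaging argument. Summing over all cubes of side $w$ in $\mathbb Z^d$ gives

$$
w^d\|Yx\|^2=\sum_Q\|Y_Qx\|^2\le\max_Q\|Y_Q\|^2\sum_Q\|x_{Q^+}\|^2=(w+2b)^d\max_Q\|Y_Q\|^2\,\|x\|^2 .\qquad∎
$$

### Proof of Lemma 4

For $\rho\in(\tau,1)$ put $(a,\beta,\beta')=(\bar E_{11},\bar E_{21},\bar E_{12})/\rho$ and

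$$
M=\rho\begin{bmatrix}a&\beta'\\\beta&-\beta(I-a^Ta)^{-1}a^T\beta'\end{bmatrix}.
$$

By admissibility and continuity, we can fix $\rho$ so close to one that

$$
a^Ta+\beta^T\beta\prec I,\qquad aa^T+\beta'\beta'^T\prec I,\qquad \|M-\bar E\|\le\rho .
$$

Suppose that $\mathcal N(\bar E_{11},K)\le\rho$, and put $y_\pm=(a\pm K/\rho)/2$. Then $y(t)=y_+e^{\mathrm it}+y_-e^{-\mathrm it}$ is a contraction for all $t$. Apply the Fejér–Riesz theorem to $I-y^*y$, in the variable $2t$. It gives matrices $p_\pm$ with

$$
p_+^*p_++p_-^*p_-=I-y_+^Ty_+-y_-^Ty_-,\qquad p_+^*p_-=-y_+^Ty_- .
$$

The right sides are real, so we may make $p_\pm$ real by stacking their real and imaginary parts. Put

$$
R_\pm=\begin{bmatrix}y_\pm\\p_\pm\end{bmatrix},\qquad R=R_++R_-,\qquad P=\begin{bmatrix}I_r\\0\end{bmatrix}.
$$

Then $R_+^TR_-=0$ and $R^TR=I$. Let $O$ act as $+1$ on the range of $R_+$ and as $-1$ on its orthogonal complement. We have $P^TR=a$ and $P^TOR=K/\rho$.

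Define

$$
\hat P=\big[P\quad(R-Pa)(I-a^Ta)^{-1}\beta^T\big],\qquad \hat R=\big[R\quad(P-Ra^T)(I-aa^T)^{-1}\beta'\big].
$$

Both are contractions, since

$$
\hat P^T\hat P=\operatorname{diag}\big(I,\ \beta(I-a^Ta)^{-1}\beta^T\big),\qquad \hat R^T\hat R=\operatorname{diag}\big(I,\ \beta'^T(I-aa^T)^{-1}\beta'\big).
$$

Using $(R-Pa)^T(P-Ra^T)=-a^T(I-aa^T)$, we find $M=\rho\hat P^T\hat R$. Set $\hat K=\rho\hat P^TO\hat R$. Then $\hat K_{11}=K$, and

$$
M\cos t+\mathrm i\hat K\sin t=\rho\,\hat P^Te^{\mathrm itO}\hat R
$$

has norm at most $\rho$.

To obtain a Lipschitz map, choose a convex polytope between the sets $\{K:\mathcal N(\bar E_{11},K)\le\tau\}$ and $\{K:\mathcal N(\bar E_{11},K)\le\rho\}$. Triangulate it with $0$ as a vertex. Put $\hat0=0$, which is allowed because $\|M\|\le\rho$. Use the construction above at the other vertices, and interpolate affinely. Convexity preserves the required properties. ∎

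### Proof of Lemma 5

In both parts $S_c,T_c\succ0$; in part (b) this holds because balance gives $\mathsf C_c=T_c$. Hence $U_c$ and $V_c$ have full column rank.

Suppose that $UZ_1^T+Z_2V^T$ vanishes on $\Omega_b$. For equal or adjacent cells $c,c'$, there is then a matrix $\Psi$ with $(Z_2)_c=U_c\Psi$ and $(Z_1)_{c'}^T=-\Psi V_{c'}^T$. This matrix is determined by $c$ alone and also by $c'$ alone. By connectivity it is constant, so $UZ_1^T+Z_2V^T=0$. This is the injectivity required in Lemma 1.

Associate with a plan the matrix $Y$ with blocks

$$
Y_{cc'}=\nu F_cS_c^{-1}M_{cc'}T_{c'}^{-1}H_{c'}^T .
$$

It is supported on $\Omega_b$ and satisfies

$$
(YH)_c=F_cS_c^{-1}\mathsf R_c,\qquad (Y^TF)_c=H_cT_c^{-1}\mathsf C_c^T. \tag{10}
$$

Thus $Y$ is a candidate provided that

$$
\mathsf R_ce=S_cEe,\qquad e^T\mathsf C_c=e^TET_c. \tag{11}
$$

(a) Add to $M_{cc}$ the matrix whose first $r$ columns are $(S_cE-\mathsf R_c)e$, whose $12$ block is $(ET_c-\mathsf C_c)_{12}$, and whose $22$ block is zero. This correction has norm $O(\eta)$ and preserves balance. The new plan satisfies the first equation in (11) and the $12$ block of the second. The remaining block follows from balance.

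The resulting candidate has $\|Y\|\le\rho+O(\eta)$, because $\sqrt\nu F_cS_c^{-1}$ and $\sqrt\nu H_cT_c^{-1}$ have norm at most $(1-\eta)^{-1/2}$. By (10), both $YH-FM$ and $Y^TF-HM^T$ have norm $O(\eta)$. Therefore

$$
Y-FEH^T=F(M-\bar E)H^T+(I-FF^T)Y(I-HH^T)+O(\eta).
$$

The two main terms have orthogonal row spaces and orthogonal column spaces. So $\|Y-FEH^T\|\le\rho+O(\eta)<1$ for small $\eta$, and Lemma 1 applies.

(b) Here (11) already holds. For unit vectors $x,y$, put $\xi_c=\sqrt\nu S_c^{-1}U_c^Tx_c$ and $\zeta_c=\sqrt\nu T_c^{-1}V_c^Ty_c$. Then

$$
2x^TYy=\sum_c\xi_c^TS_c\xi_c+\sum_c\zeta_c^TT_c\zeta_c-\sum_{c,c'}(\xi_c-\zeta_{c'})^TM_{cc'}(\xi_c-\zeta_{c'}).
$$

The number $\xi_c^TS_c\xi_c$ is the squared length of the projection of $x_c$ onto the range of $U_c$, and similarly for $\zeta_c$. Hence $x^TYy\le1$.

Equality forces $x_c=\sqrt\nu U_c\xi_c$ with all $\xi_c$ equal, so that $x$ lies in the range of $U$. Since $Y-UV^T=(I-UU^T)Y(I-VV^T)$, it follows that $\|Y-UV^T\|<1$. Lemma 1 applies. ∎

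## Appendix D. Proofs of the Corollaries

In bases of principal vectors, with $\Theta=\operatorname{diag}(\theta_i)$, both corollaries have

$$
E_{11}=I-\lambda\cos^2\Theta,\qquad E_{12}=E_{21}=-\lambda\cos\Theta\sin\Theta,\qquad E_{22}=-\lambda\sin^2\Theta .
$$

Let $0<\lambda<2$. The first two norms in Definition 1 have square $\max_i\big(1-\lambda(2-\lambda)\cos^2\theta_i\big)$. The third equals $\max_i\lambda\sin^2\theta_i/(2-\lambda\cos^2\theta_i)$. All three are less than one, so $E$ is admissible.

**Corollary 1.** For real scalars, $\mathcal N(a,K)=\max(|a|,|K|)$. The process $\mathbb B$ is $\sigma/\kappa$ times a standard bridge, with $\sigma$ given by (2). Apply Theorem 1. ∎

**Corollary 2.** Let $\lambda=0$. The diagonal is observed, so every feasible $X$ has $\|X\|_*\ge\operatorname{tr}X=\|X^\star\|_*$. Equality holds only if $X$ is the Gram matrix of some vectors $x_1,\dots,x_n$.

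Almost surely, any $r$ rows of $U$ are linearly independent. The Gram matrix of $x_i,\dots,x_{i+r}$ is observed, and it then prescribes $x_{i+r}$ as a linear combination of the preceding $r$ vectors. Hence $X$ is determined, which proves part 1.

Now let $0<\lambda<2$. Write $a_i$ and $\beta_i$ for the diagonal entries of $E_{11}$ and $E_{21}$. Then

$$
D_{ij}=(a_j-a_i)f_if_j+\beta_jf_if_{r+j}-\beta_if_jf_{r+i}.
$$

So $D$ is antisymmetric and $\sigma^2=\sum_{i\ne j}\big((a_i-a_j)^2+\beta_i^2+\beta_j^2\big)>0$. Part 2 follows from Remark 1 and monotonicity in $b$.

In part 3, put $a=1-\lambda\cos^2\theta$. We have $\mathbb B=z\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, where $z$ is $\sqrt2\,\lambda\cos\theta\sin\theta/\kappa$ times a standard bridge. Moreover $\mathcal N(aI,\mathbb B)=\sqrt{a^2+z^2}$. The event in Theorem 1 is therefore

$$
\max_t|z(t)|\le\sqrt{1-a^2}=\cos\theta\sqrt{\lambda(2-\lambda\cos^2\theta)},
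$$

which has the stated probability. ∎
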